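# The Measurement Limit of Distribution-aware Block-sparse Recovery via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal whose blocks have lengths $k_b$ and are active independently with known probabilities $p_b$. Earlier work uses these probabilities to tune the weights of an $\ell_{1,2}$ norm for a Gaussian matrix. We ask how many measurements are needed when the matrix and the convex regularizer are both free, and show that the answer is
$$m_0=\sum_b k_b\,p_b(2-p_b).$$
Below $m_0$, recovery fails with probability tending to one for every matrix and every convex, strictly increasing function of the block norms. This holds for all block lengths, including length one. Above $m_0$, weighted $\ell_{1,2}$ minimization succeeds with a suitable matrix, provided that the block lengths tend to infinity, however slowly and however small the $p_b$ are. A nonconvex decoder needs only $\sum_b k_bp_b$ measurements, so the price of convexity in this setting is $\sum_b k_bp_b(1-p_b)$.

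## I. Introduction

Compressed sensing reconstructs a structured vector $x\in\mathbb R^n$ from $m<n$ linear measurements $Ax$. Here $x$ consists of blocks $x_b\in\mathbb R^{k_b}$, $b=1,\dots,q$, and $S=\operatorname{bsupp}(x)$ is the set of its nonzero, or *active*, blocks. A convex decoder solves
$$\mathsf P_f:\qquad \min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad Az=Ax .$$

Daei, Haddadi and Amini [1] ask how the probabilities $p_b=\mathbb P(b\in S)$ should enter such a program in order to minimize $m$. They take $A$ to be i.i.d. Gaussian and $f=\|\cdot\|_{1,2,w}=\sum_b w_b\|z_b\|_2$, and choose $w$ to minimize an upper bound on the expected number of measurements. A designer who knows the prior could also change the matrix, couple the blocks in the regularizer, and adapt each of these choices to the other. We study this joint problem in the following setting.

- *Prior.* The events $\{b\in S\}$ are independent, with probabilities $p_b\in(0,1)$.
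- *Matrix.* $A\in\mathbb R^{m\times n}$ is deterministic or random, with an arbitrary law.
- *Regularizer.* A *block regularizer* is a function
$$f(z)=F\big(N_1(z_1),\dots,N_q(z_q)\big),$$
where each $N_b$ is a norm, and $F:\mathbb R^q\to\mathbb R$ is convex, depends only on $|r_1|,\dots,|r_q|$, and is strictly increasing in each of them.

This class contains the weighted $\ell_{1,2}$ and $\ell_1$ norms, the sparse-group lasso, sorted and exclusive group penalties, and sums of Euclidean norms over overlapping unions of blocks that cover the signal.

The prior says nothing about the values in the active blocks. We therefore measure performance by
$$P_s(f,A)=\mathbb E_S\ \inf_{x:\ \operatorname{bsupp}(x)=S}\ \mathbb P_A\big(x\text{ is the unique solution of }\mathsf P_f\big).$$
Under this criterion, about $\sum_b k_bp_b$ Gaussian measurements suffice for a nonconvex decoder. Indeed, minimizing the total length of the active blocks succeeds almost surely once $m>\sum_{b\in S}k_b$.

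### A. Related works

For Gaussian matrices, the threshold of $\mathsf P_f$ is the statistical dimension of a descent cone [3]. The weights of [1], and those of Díaz et al. [2] for $k_b=1$, minimize a bound on its expectation. For a uniform prior and long blocks, the Gaussian threshold of $\ell_{1,2}$ minimization tends to $2p-p^2$ measurements per coordinate [4]. This expression is therefore known as the performance of one scheme. We show that no scheme in the above class improves on it.

Matrix design is known to help other decoders: spatially coupled matrices bring message passing down to the information-theoretic limit [5], [6]. The barriers for convex penalties that we know of restrict the matrix to be Gaussian [7] or right-rotationally invariant [8]. Optimal regularizers are also studied in [9], under criteria based on the restricted isometry property.

The lower bound of Linial and Novik [10] covers all matrices, but it concerns $\ell_1$ recovery of all sparse vectors at once. When only most supports must be recovered, Barvinok, Lee and Novik [11] show, in the language of polytopes, that $s^{1+o(1)}$ rows suffice for sparsity $s$ and any number of columns.

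### B. Contributions

1. *A barrier for all matrices and all block regularizers.* We prove that the success probability vanishes below $m_0$. Neither spatial coupling nor any other design lets these convex programs reach the information-theoretic limit.
2. *A scheme that attains the barrier.* Apart from a fluctuation term, its overhead is $O(\sqrt{k_b\log 2k_b})$ per active block, independently of $q$ and of the probabilities.
3. *Optimality of the weights of [1].* For long blocks that are not too rare, those weights with a Gaussian matrix are asymptotically optimal among all the designs considered here.

### C. Application (DOA estimation)

Suppose that $M$ sensors take $K$ complex snapshots, and that direction $b$ holds a source with probability $p_b$, independently of the other directions. Then $k_b=2K$ and $m=2MK$. When the expected number of sources is large, Theorem 1 shows that a block regularizer needs
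$$M\ge(1-o(1))\sum_b p_b(2-p_b)$$
sensors, whatever the array geometry and the number of snapshots. On a fine grid, where every $p_b$ is small, this is two sensors per source. For weighted $\ell_{1,2}$ minimization the bound holds even for independent Gaussian sources (Remark 2).

*Notation.* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For an $n\times n$ matrix $\Pi$, the $b$th diagonal block is $\Pi_{bb}$. The constant $C$ may change from line to line. We write
$$m_0=\sum_b k_bp_b(2-p_b),\qquad v=\sum_b k_b^2p_b,\qquad k_{\max}=\max_b k_b .$$
Note that $\sum_b k_bp_b\le m_0$ and $v\le k_{\max}m_0$.

## II. Main results

The proofs of the two theorems are in Appendices B and C.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $m\le(1-\varepsilon)m_0$, then every block regularizer $f$ and every random $m\times n$ matrix $A$ satisfy*
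$$P_s(f,A)\le C_\varepsilon\sqrt{k_{\max}/m_0}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\delta\in(0,1)$ and*
$$m\ge m_0+C\sum_b p_b\sqrt{k_b\log 2k_b}+C\sqrt{(1+v)/\delta},$$
*then there are positive weights $w$ and a random $m\times n$ matrix $A$ with $P_s(\|\cdot\|_{1,2,w},A)\ge1-\delta$.*

Together they locate the phase transition of the best design.

**Corollary 1.** *Consider a sequence of problems with $\min_b k_b\to\infty$ and $k_{\max}/m_0\to0$. For every fixed $\varepsilon\in(0,1)$,*
$$\sup_{f,A}P_s(f,A)\longrightarrow\begin{cases}0&\text{if } m\le(1-\varepsilon)m_0,\\ 1&\text{if } m\ge(1+\varepsilon)m_0.\end{cases}$$

Indeed, for each fixed $\delta$, both error terms in Theorem 2 are $o(m_0)$.

**Remark 1 (Prior work).** If $p_b\ge k_b^{-1/2}$ for all $b$, the matrix in Theorem 2 is i.i.d. Gaussian, and the weights of [1] may be used. Their scheme then attains the limit in Corollary 1. The bound of [1] grows like $\log(1/p_b)$ per active block as $p_b\to0$. Theorem 2 removes this growth by correlating the columns of the rare blocks.

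**Remark 2 (Typical signals).** For $f=\|\cdot\|_{1,2,w}$, recovery depends only on the support and the directions of the active blocks. In the proof of Theorem 1, these directions may be taken uniform on their spheres. The same bound therefore holds, for every fixed matrix, for the probability of recovering a signal with independent standard Gaussian active blocks.

**Remark 3 (Scope).** For bounded block lengths, the two theorems determine the limit only up to a constant factor. Theorem 2 concerns exact measurements. Its constant is very large, and we make no claim about the sensitivity of its matrix to noise.

## III. Examples

*Uniform prior.* If $p_b=p$, the limit is $2p-p^2$ measurements per coordinate, against $p$ for a nonconvex decoder. With $k_b=1$, Theorem 1 applies to ordinary sparse vectors. No matrix, combined with any convex and strictly increasing function of $|z_1|,\dots,|z_n|$, works below the rate $2p-p^2$.

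*Multiple support estimates.* In Model 2 of [1], the blocks have a common length $k$ and are partitioned into sets $\mathcal P_i$. Only the average $\alpha_i\in(0,1)$ of the $p_b$ over each set is known. In the regime of Corollary 1, the limit for serving all independent priors with these averages is
$$k\sum_i|\mathcal P_i|\,\alpha_i(2-\alpha_i).$$
The lower bound is Theorem 1 with $p_b=\alpha_i$ on $\mathcal P_i$. The design for this prior also serves the others, because the moment bounds in Appendix C then involve the true probabilities only through their sums over the $\mathcal P_i$.

*Independence is needed.* Suppose that blocks of length $k$ come in pairs, and that one uniformly chosen block of each pair is active. Then $m_0$ is $3k/2$ per pair, but $k+1$ measurements per pair suffice. Map the two blocks isometrically onto independent random hyperplanes of $\mathbb R^{k+1}$. By the triangle inequality and its equality case, the signal is almost surely the unique $\ell_{1,2}$ minimizer.

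## Appendix

### A. Preliminaries

We use the following standard results.

*Subgradients* [14]. A finite convex function $F$ is differentiable almost everywhere. If $\partial F(a)$ lies in an open set, then so does $\partial F(r)$ for all $r$ near $a$. A signal $x$ solves $\mathsf P_f$ if and only if $\partial f(x)$ meets the row space of $A$.

*John's theorem* [15]. Let $N$ be a norm on $\mathbb R^k$. After an invertible linear change of variables, $N\le\|\cdot\|$, and there is a random vector $\sigma$ with $N(\sigma)=\|\sigma\|=1$ and $\mathbb E\,\sigma\sigma^T=I/k$.

*Gordon's theorem* [16, Sec. 3]. Let $\mathcal C$ be a convex cone, let $\mathcal K$ be a nonempty subset of its polar, and put $\Delta=\mathbb E\operatorname{dist}^2(g,\mathcal K)$ for a standard Gaussian vector $g$. A standard Gaussian matrix $G$ with $m\ge\Delta+1$ rows satisfies
$$\mathbb P\big(\ker G\cap\mathcal C\ne\{0\}\big)\le\exp\!\big(-\tfrac12(\sqrt{m-1}-\sqrt\Delta)^2\big).\tag{1}$$

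*Gaussian norms* [16], [17]. In $\mathbb R^k$, we have $\mathbb E\|g\|\ge k/\sqrt{k+1}\ge\sqrt k-1/(2\sqrt k)$. The norm of a $d\times k$ standard Gaussian matrix exceeds $\sqrt d+\sqrt k+u$ with probability at most $e^{-u^2/2}$.

The first lemma is where convexity acts. It chooses amplitudes at which the slope of $F$ in each active block dominates all other slopes, in units fixed before that block is chosen. A *list* is an ordered sequence of distinct blocks, possibly empty.

**Lemma 1.** *Let $F$ be as in the definition of a block regularizer, and let $\gamma>1$. To every list $\pi$ one can assign vectors $\rho^\pi,t^\pi\in(0,\infty)^q$ and a vector $r^\pi\ge0$ supported exactly on $\pi$, such that:*

*(a) Every $g\in\partial F(r^\pi)$ satisfies $g_j\le t^\pi_j$ for all $j$, with equality for $j\in\pi$.*

*(b) If $b\in\pi$ and $\pi'$ is the part of $\pi$ preceding $b$, then*
$$\rho^{\pi'}_j\,t^\pi_j\le\gamma\,\rho^{\pi'}_b\,t^\pi_b\qquad\text{for all }j .$$

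*Proof.* We recursively construct points $a^\pi\ge0$ supported exactly on $\pi$, and open sets $O^\pi\ni a^\pi$. Start with $a^\emptyset=0$ and $O^\emptyset=\mathbb R^q$.

Given $a=a^\pi$ and $\eta>0$, define $\rho_j>0$ by
$$F(a+\rho_j\mathbf e_j)=F(a)+\eta,\qquad j=1,\dots,q,$$
where $\mathbf e_j$ is the $j$th basis vector. By convexity and strict monotonicity, these numbers exist and tend to zero with $\eta$. Fix $\eta$ so small that all the points $a+\rho_j\mathbf e_j$ lie in $O^\pi$. Set $\rho^\pi=\rho$, and set $a^{\pi b}=a+\rho_b\mathbf e_b$ for $b\notin\pi$.

Let $g\in\partial F(a^{\pi b})$. The subgradient inequality, evaluated at $a$, gives $\rho_bg_b\ge\eta$. Evaluated at $a+\rho_j\mathbf e_j$, it gives $\rho_jg_j\le\rho_bg_b$. Hence
$$g_b>0\qquad\text{and}\qquad \rho_jg_j<\gamma\rho_bg_b\quad\text{for all }j.\tag{2}$$
These conditions are open. Choose $O^{\pi b}\subset O^\pi$ to be an open neighborhood of $a^{\pi b}$ on which all subgradients satisfy (2).

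Finally, choose $r^\pi\in O^\pi$, nonnegative and supported exactly on $\pi$, at which the restriction of $F$ to the coordinates in $\pi$ is differentiable. All subgradients at $r^\pi$ agree on these coordinates. Put $t^\pi_j=\max\{g_j:g\in\partial F(r^\pi)\}\ge0$, which gives (a).

The neighborhoods are nested, so (2) gives (b) with strict inequalities, and it shows that $t_b^\pi>0$ for $b\in\pi$. Any zero entries of $t^\pi$ can therefore be raised to small positive values. ∎

**Lemma 2.** *Let $\Pi$ be the orthogonal projector onto a subspace of $\mathbb R^n$. Multiply block $b$ of every vector in the subspace by $\sqrt c$, where $c\ge1$. In the new projector, each eigenvalue $\lambda$ of $\Pi_{bb}$ becomes $c\lambda/(1-\lambda+c\lambda)$, and the traces of the other diagonal blocks do not increase.*

*Proof.* Write $\Pi=WW^T$ with $W^TW=I$, and let $W_j$ be the rows of $W$ in block $j$. Put $Q=I+(c-1)W_b^TW_b\succeq I$. The new diagonal blocks are $cW_bQ^{-1}W_b^T$ and, for $j\ne b$, $W_jQ^{-1}W_j^T$. Both claims follow. ∎

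**Lemma 3.** *Let $I_b$ be independent Bernoulli variables with means $p_b\le1-\varepsilon$, and put $Z_b=(I_b-p_b)/(1-p_b)$. Let $H_b\in[0,k_b]$ be a function of $(I_j)_{j\ne b}$ that is nondecreasing in $I_j$ for every $j>b$. Then*
$$\mathbb E\Big(\sum_bZ_bH_b\Big)^2\le v/\varepsilon+2m_0\sqrt{v/\varepsilon}.$$

*Proof.* Since $\mathbb EZ_b^2\le p_b/\varepsilon$, the diagonal terms contribute at most $v/\varepsilon$.

Let $\nabla_j$ denote the change in a function when $I_j$ goes from $0$ to $1$. For any function $\phi$ of the $I$'s, we have $\mathbb E[Z_j\phi]=p_j\,\mathbb E\nabla_j\phi$. Let $b<j$. Conditioning on all variables except $I_b$ and $I_j$ gives
$$\mathbb E[Z_bH_bZ_jH_j]=p_bp_j\,\mathbb E[\nabla_jH_b\,\nabla_bH_j]\le p_bp_jk_j\,\mathbb E\nabla_jH_b=p_b\,\mathbb E[H_bk_jZ_j],$$
because $\nabla_jH_b\ge0$ and $\nabla_bH_j\le k_j$. By Cauchy–Schwarz, the sum over $j>b$ is at most $p_bk_b\sqrt{v/\varepsilon}$. Summing over $b$ completes the proof. ∎

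### B. Proof of Theorem 1

The proof counts dimensions in the row space of $A$. In total, the active blocks turn out to use $\sum_{b\in S}k_b$ dimensions, and the inactive blocks use a further $\sum_{b\notin S}k_bp_b$. The comparison of leave-one-out leverage scores is related to Mourtada's distribution-free lower bound for least squares [12].

**Step 1: Reductions.** We prove the stronger statement in which $x$ counts as recovered whenever it is a solution, unique or not.

For fixed $A$, the set of signals recovered in this sense is closed. A signal with support $S'\subset S$ is a limit of signals with support $S$. By Fatou's lemma, the infimum in the definition of $P_s$ is therefore nonincreasing in $S$, so lowering the $p_b$ cannot lower $P_s$.

Replacing $p_b$ by $\min(p_b,1-\varepsilon/2)$ multiplies $m_0$ by at least $1-\varepsilon^2/4$. After renaming $\varepsilon/2$ as $\varepsilon$, we may thus assume that
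$$p_b\le1-\varepsilon\quad\text{for all }b,\qquad m\le(1-\varepsilon)m_0 .$$
We may also assume that $\zeta:=k_{\max}/m_0\le1$. From now on, constants depend only on $\varepsilon$. Put $\kappa=6/\varepsilon$ and $\gamma^2=1+\zeta$. Apply John's theorem to each $N_b$, and absorb the changes of variables into $A$.

**Step 2: A random signal.** Give every block a uniform time $\tau_b\in[0,1]$, a vector $\sigma_b$ as in John's theorem, and a uniform sign $e_b$. These are independent of each other and of $S$.

Let $\pi$ list the active blocks in order of time, and let $\pi(\tau)$ list those whose time is strictly less than $\tau$. With $r=r^\pi$ and $t=t^\pi$ from Lemma 1, set
$$x_b=e_br_b\sigma_b .$$
This signal has block support $S$ and is independent of $A$. It therefore suffices to bound its probability of recovery for each fixed matrix. Fix a matrix, and let $\mathcal R$ be its row space.

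If $x$ is recovered, there is a vector $u\in\mathcal R\cap\partial f(x)$. We claim that
$$u_b=e_bt_b\sigma_b\quad(b\in S),\qquad \|u_j\|\le t_j\quad(j\notin S).\tag{3}$$
Given $r'\in\mathbb R^q$, put $z_b=r'_bu_b/\|u_b\|$, using any unit direction when $u_b=0$. Since $N_b\le\|\cdot\|$ and $f(x)=F(r)$,
$$F(r')\ge f(z)\ge F(r)+\sum_b r'_b\|u_b\|-\sum_b r_b\langle u_b,e_b\sigma_b\rangle .$$
The choice $r'=r$ forces $u_b=\|u_b\|e_b\sigma_b$ for $b\in S$. The display then says that $(\|u_b\|)_b\in\partial F(r)$, and Lemma 1(a) gives (3).

**Step 3: Counting dimensions.** Put
$$\mu_b=k_bp_b(1-p_b),\qquad o_b=\frac{p_b}{1-p_b},\qquad \omega_b=\begin{cases}\kappa k_b,&b\in S,\\ \mu_b,&b\notin S.\end{cases}$$
Let $D(\tau)$ be the map that multiplies each block $j$ by $\sqrt{\omega_j}\,\rho_j^{\pi(\tau)}$. Let $\Pi(\tau)$ be the orthogonal projector onto
$$D(\tau)\,\{u\in\mathcal R:\ u_j=0\text{ for all }j\in\pi(\tau)\}.$$
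For $b\notin\pi(\tau)$, define two numbers in $[0,k_b]$:

- $d_b(\tau)$ is $\operatorname{tr}\Pi_{bb}(\tau)$, computed with $\omega_b$ set to $\mu_b$;
- $h_b(\tau)$ is $k_b-\operatorname{tr}\Pi_{bb}(\tau)$, computed with $\omega_b$ set to $\kappa k_b$.

When an active block $b$ joins the list, the rank of the projector drops by $\operatorname{rank}\Pi_{bb}(\tau_b)$, which is at least $k_b-h_b(\tau_b)$. The initial rank is at most $m$, and the rank at time $\tau$ is $\operatorname{tr}\Pi(\tau)$. Hence, for every $\tau$,
$$m\ge\sum_{b\in S}k_b-\sum_{b\in\pi(\tau)}h_b(\tau_b)-\sum_{b\in S\setminus\pi(\tau)}h_b(\tau)+\sum_{b\notin S}d_b(\tau).\tag{4}$$

The two numbers cannot both be small:
$$d_b(\tau)+\kappa o_bh_b(\tau)\ge k_bp_b\big(2-p_b-1/\kappa\big).\tag{5}$$
To prove (5), write $p=p_b$ and apply Lemma 2 with $c=\kappa/(p(1-p))$. An eigenvalue $\lambda<1$ of the matrix defining $d_b$ contributes $\lambda+p^2/y$ to the left side, where $y=\lambda/(1-\lambda)+1/c$. Put $\lambda'=y/(1+y)$, so that $\lambda'\le\lambda+p/\kappa$. Then
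$$\lambda+\frac{p^2}{y}\ \ge\ \lambda'+\frac{p^2}{\lambda'}-p^2-\frac p\kappa\ \ge\ 2p-p^2-\frac p\kappa .$$
An eigenvalue $\lambda=1$ contributes $1$, which satisfies the same bound. Summing over the $k_b$ eigenvalues gives (5).

**Step 4: What recovery forces.** Condition on everything except the signs, and let $\psi$ be the conditional probability of recovery. We show that, if $\psi>0$,
$$\kappa\sum_{b\in S}k_b\big(1-\sigma_b^T\Pi_{bb}(\tau_b)\sigma_b\big)\le\gamma^2\Big(\sum_{b\notin S}\mu_b+4\kappa k_{\max}\log\frac1\psi\Big).\tag{6}$$

For each successful sign pattern $(e_b)_{b\in S}$, choose $u\in\mathcal R$ satisfying (3). In this step only, draw the pattern uniformly among the successful ones. Reveal its signs in the order $\pi$, and let $\bar e_b$ be the conditional mean of $e_b$ given the earlier signs. The chain rule for relative entropy and Pinsker's inequality give
$$\sum_{b\in S}\mathbb E\,\bar e_b^{\,2}\le2\log(1/\psi).$$

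Let $u^b\in\mathcal R$ be the increment of the conditional mean of $u$ when $e_b$ is revealed. It vanishes on the earlier active blocks and equals $(e_b-\bar e_b)t_b\sigma_b$ on block $b$. Let $y^b$ equal $e_bt_b\sigma_b$ on block $b$ and zero elsewhere. Define
$$\|z\|_t^2=\sum_j\omega_j\|z_j\|^2/t_j^2 .$$

We bound $\sum_{b\in S}\mathbb E\|u^b-y^b\|_t^2$ block by block, using the orthogonality of martingale increments. An inactive block $j$ contributes at most $\mu_j$, by (3). An active block $j$ contributes at most $\kappa k_j\mathbb E\bar e_j^{\,2}$ before its own step, exactly that amount at its own step, and nothing afterwards. Thus
$$\sum_{b\in S}\mathbb E\|u^b-y^b\|_t^2\le\sum_{j\notin S}\mu_j+4\kappa k_{\max}\log(1/\psi).\tag{7}$$

For a lower bound, fix $b\in S$ and put $\rho=\rho^{\pi(\tau_b)}$. Lemma 1(b) gives
$$\|z\|_t\ge\frac{\|D(\tau_b)z\|}{\gamma\rho_bt_b}\qquad\text{for all }z.$$
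The vector $D(\tau_b)u^b$ lies in the range of $\Pi(\tau_b)$. The vector $D(\tau_b)y^b$ equals $\pm\sqrt{\kappa k_b}\,\rho_bt_b\sigma_b$ on block $b$ and zero elsewhere. Therefore
$$\|u^b-y^b\|_t^2\ge\gamma^{-2}\kappa k_b\big(1-\sigma_b^T\Pi_{bb}(\tau_b)\sigma_b\big).$$
Together with (7), this proves (6).

**Step 5: Exchanging active and inactive blocks.** Return to the original probability space. Call a random variable *negligible* if its second moment is at most $Cm_0^2\sqrt\zeta$. Recall that $v\le\zeta m_0^2$. Define
$$H=\sum_{b\in S}h_b(\tau_b),\qquad H'=\int_0^1\sum_{b\in S\setminus\pi(\tau)}h_b(\tau)\,d\tau,\qquad J=\int_0^1\sum_{b\notin S}o_bh_b(\tau)\,d\tau .$$

*(i) The left side of (6) differs negligibly from $\kappa H$.* The projectors do not depend on the $\sigma_b$. Given $S$ and the times, the difference is therefore a sum over $b\in S$ of independent centered terms, each bounded by $\kappa k_b$. Its second moment is at most $\kappa^2v$.

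*(ii) $H-J$ is negligible.* Fix all the times, and order the blocks by time. The number $h_b(\tau_b)$ does not depend on whether $b$ is active. Activating a later block $j$ leaves $\pi(\tau_b)$ unchanged and increases $\omega_j$. By Lemma 2, this cannot decrease $h_b(\tau_b)$. Lemma 3, with $I_b=1_{b\in S}$, shows that
$$H-\sum_{b\notin S}o_bh_b(\tau_b)=\sum_bZ_bh_b(\tau_b)$$
is negligible.

Now fix $S$ and only the times of the active blocks. The functions $h_b(\cdot)$, $b\notin S$, are then fixed, and the remaining times are independent and uniform. So $\sum_{b\notin S}o_bh_b(\tau_b)$ has conditional mean $J$ and conditional variance at most $\sum_bo_b^2k_b^2\le Cv$.

*(iii) $H'$ is at most $J$ plus a negligible term.* Fix $\tau$, all the times, and the activity of the blocks with time less than $\tau$. The list $\pi(\tau)$ is then fixed. Lemmas 2 and 3, applied to the remaining blocks, show that
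$$\sum_{b\in S\setminus\pi(\tau)}h_b(\tau)-\sum_{b\notin S,\ \tau_b\ge\tau}o_bh_b(\tau)$$
is negligible, uniformly in $\tau$. Integrate over $\tau$ and use $h_b\ge0$.

**Step 6: Conclusion.** Work on the event $\psi\ge\sqrt\zeta$. The logarithmic term in (6) is then at most $Cm_0\zeta\log(1/\zeta)$, and $(\gamma^2-1)\sum_b\mu_b\le\zeta m_0$. Both quantities are negligible. By (6) and (i)–(iii), up to negligible terms, each of $\kappa H$, $\kappa J$ and $\kappa H'$ is at most $\sum_{b\notin S}\mu_b$, which in turn is at most $m_0$.

Insert (5) into (4) and integrate over $\tau$. Again up to negligible terms,
$$\begin{aligned}m&\ge\sum_{b\in S}k_b-H-H'-\kappa J+\sum_{b\notin S}k_bp_b(2-p_b-1/\kappa)\\ &\ge\sum_{b\in S}k_b+\sum_{b\notin S}k_bp_b-\frac{3m_0}{\kappa}.\end{aligned}$$
The last two sums together have mean $m_0$ and variance at most $v$.

Hence there is a negligible variable $X$ such that $\psi\ge\sqrt\zeta$ implies $m\ge(1-\varepsilon/2)m_0-X$. Since $m\le(1-\varepsilon)m_0$, this requires $X\ge\varepsilon m_0/2$, an event of probability at most $C\sqrt\zeta$. The probability of recovery is therefore $\mathbb E\psi\le(C+1)\sqrt\zeta$. ∎

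### C. Proof of Theorem 2

Constants are now absolute. Take $A=G\Phi$, where $\Phi$ is a linear map constructed below and $G$ is an independent standard Gaussian matrix. For a signal $x$, put
$$\mathcal K=\{U:\Phi^TU\in\partial\|x\|_{1,2,w}\},\qquad \Delta=\mathbb E\operatorname{dist}^2(g,\mathcal K).$$
The set $\mathcal K$ lies in the polar of the image under $\Phi$ of the descent cone at $x$. If $\Phi$ is injective, (1) therefore bounds the probability of failure.

Call a block *frequent* if $p_b\ge k_b^{-1/2}$, and *rare* otherwise. Group the rare blocks into classes of equal length. The map $\Phi$ is a direct sum over the frequent blocks and these classes, so their contributions to $\Delta$ add.

**Step 1: Frequent blocks.** Let $\Phi$ be the identity on such a block, and set $w_b=(1-p_b)\sqrt{k_b}$. If the block is active, it contributes $k_b+w_b^2$. Otherwise it contributes
$$\mathbb E(\|g_b\|-w_b)_+^2\le(\sqrt{k_b}-w_b)^2+1=p_b^2k_b+1 .$$
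Its mean contribution is at most
$$k_bp_b(2-p_b)+1\le k_bp_b(2-p_b)+p_b\sqrt{k_b}.\tag{8}$$
The weight of [1] minimizes this mean contribution, so it also satisfies (8). In particular, its square is at most $3k_b$. It can thus be used in the rest of the proof, as claimed in Remark 1.

**Step 2: The map on a class of rare blocks.** The construction clusters nearby columns, a device also used in [11]. Fix a class of length $k$, and let $s$ be the sum of its probabilities.

Put $B=2^{33}$. By volume comparison, the unit ball of $\mathbb R^{33}$ contains points $\xi_1,\dots,\xi_B$ at mutual distances at least $1/2$. Take $R=\lceil k^2s\rceil$ rooted $B$-ary trees of depth $L$, with roots at depth zero. Assign each block an independent, uniformly random leaf of this forest. Choose $L$ so large that the leaves are distinct in all classes with probability at least $1-\delta/4$. Steps 2 and 3 assume this event.

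If the path to block $b$ uses the branches $i_1,\dots,i_L$, set
$$y_b=\sum_{l=1}^L8^{-l}\xi_{i_l},\qquad \theta_b=\frac{(1,y_b)}{\sqrt{1+\|y_b\|^2}}\in\mathbb R^{34}.$$
Let $l_{bj}$ be the number of nodes shared by the paths to $b$ and $j$. For distinct blocks in the same tree, $\|y_b-y_j\|\ge(\tfrac12-\tfrac27)8^{-l_{bj}}$. Also $\|y_b\|,\|y_j\|\le1/7$. Hence
$$1-\langle\theta_b,\theta_j\rangle^2\ge(49/50)^2\|y_b-y_j\|^2\ge64^{-l_{bj}}/25 .\tag{9}$$

Define
$$a=\sqrt k+6+6\sqrt{\log2k},\qquad c_0=1,\qquad c_l=\frac{256^{-l}}{60a}\quad(l\ge1),$$
and give every block of the class the weight $w=a+2$. The vector $\Phi z$ consists of one $34\times k$ matrix for each node. At a node $\nu$ of depth $l$, it is
$$(\Phi z)_\nu=c_l\sum_{b\text{ below }\nu}\theta_bz_b^T .$$
This map is injective because the leaves are distinct. If $\nu_l(b)$ is the node at depth $l$ on the path to $b$, then
$$(\Phi^TU)_b=M_b(U)^T\theta_b,\qquad M_b(U)=\sum_{l=0}^Lc_lU_{\nu_l(b)} .$$

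**Step 3: A point of $\mathcal K$ near $g$.** Write the part of $g$ belonging to this class as a collection of $34\times k$ matrices $g_\nu$. At depth $l$, let $\tilde g_\nu=g_\nu$ if $\|g_\nu\|\le2^la$, and let $\tilde g_\nu=0$ otherwise. Cauchy–Schwarz and the Gaussian tail bound give
$$\mathbb E\sum_\nu\|g_\nu-\tilde g_\nu\|_F^2\le35kR\sum_{l\ge0}B^l(2k)^{-9\cdot4^l}\le CRk^{-8}.\tag{10}$$
Write $\tilde M_b=M_b(\tilde g)$. Summing geometric series shows that, for all $b$ and for all $j\ne b$ in the same tree,
$$\|\tilde M_b\|\le w-1,\qquad \|\tilde M_j-\tilde M_b\|\le64^{-l_{bj}}/50 .\tag{11}$$

For an active block $b$, let $\sigma_b=x_b/\|x_b\|$ and
$$M_b^*=w\,\theta_b\sigma_b^T+(I-\theta_b\theta_b^T)\,\tilde M_b\,(I-\sigma_b\sigma_b^T).$$
This has the form of the usual certificate for rank-one matrix recovery [13].

Let $l_b$ be the maximum of $l_{bj}$ over the other active blocks of the class, or zero if there are none. Then $\nu_{l_b}(b)$ is the first node on the path to $b$ with no other active block below it. The subtrees under these nodes are disjoint. Form $U$ from $\tilde g$ by adding $(M_b^*-\tilde M_b)/c_{l_b}$ at $\nu_{l_b}(b)$, for each active $b$.

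We check the subgradient conditions. An active block satisfies $(\Phi^TU)_b=w\sigma_b$. A block $j$ outside all these subtrees satisfies $\|(\Phi^TU)_j\|\le w-1$.

It remains to consider an inactive block $j$ in the subtree of an active block $b$. Then $M_j(U)=M_b^*+\tilde M_j-\tilde M_b$. Put $\beta=1-\langle\theta_b,\theta_j\rangle^2$. Orthogonality gives
$$\|(M_b^*)^T\theta_j\|^2\le w^2(1-\beta)+(w-1)^2\beta\le(w-\beta/2)^2 .$$
By (9) and (11), $\|\tilde M_j-\tilde M_b\|\le\beta/2$. Thus $\|(\Phi^TU)_j\|\le w$, as required.

Next we bound the size of the correction. We have $M_b^*-\tilde M_b=w\theta_b\sigma_b^T-\mathcal Q_b\tilde M_b$, where $\mathcal Q_b$ is an orthogonal projector of rank $k+33$ on the space of matrices. The $\tilde g_\nu$ are independent and centered, and $\|\mathcal Q_b\tilde g_\nu\|_F\le\|\mathcal Q_bg_\nu\|_F$. Hence
$$\mathbb E\|M_b^*-\tilde M_b\|_F^2\le w^2+(k+33)\sum_lc_l^2\le2k+C\sqrt{k\log2k}.\tag{12}$$

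Put $\chi_{bj}=c_{l_{bj}}^{-2}$ if $1\le l_{bj}\le L$, and $\chi_{bj}=0$ otherwise. Let $S_k$ be the set of active blocks in the class. Then $c_{l_b}^{-2}\le1+\sum_{j\in S_k\setminus\{b\}}\chi_{bj}$.

Combine (10) and (12) using the inequality $\|y+z\|^2\le(1+k)\|y\|^2+(1+1/k)\|z\|^2$. The contribution of the class to $\Delta$ is at most
$$C(s+k^{-2})+\big(2k+C\sqrt{k\log2k}\big)|S_k|+C\,\Xi,\qquad \Xi=k\sum_{\{b,j\}\subset S_k}\chi_{bj}.\tag{13}$$
This bound depends only on the support and the leaves.

**Step 4: Averaging over supports and leaves.** For independent leaves and $1\le l\le L$, we have $\mathbb P(l_{bj}\ge l)=R^{-1}B^{1-l}$. Since $c_l^{-2}\le Ck2^{16l}$ and $B=2^{33}$,
$$\mathbb E\chi_{bj}\le Ck/R,\qquad \mathbb E\chi_{bj}^2\le Ck^2/R .$$
Terms of $\Xi$ indexed by disjoint pairs are independent. For distinct $b,j,j'$, the variables $\chi_{bj}$ and $\chi_{bj'}$ are independent by the symmetry of the forest. Consequently,
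$$\mathbb E\,\Xi\le\frac{Ck^2s^2}{R}\le Cs,\qquad \operatorname{Var}\Xi\le Ck^4\Big(\frac{s^2}R+\frac{s^3}{R^2}\Big)\le Ck^2s .$$

Let $\Gamma$ be the sum of the contributions of the frequent blocks and of the bounds (13) over all classes. Whenever the leaves are distinct, $\Delta\le\Gamma$ for every signal with support $S$.

A rare block satisfies $2k_bp_b\le k_bp_b(2-p_b)+p_b\sqrt{k_b}$. Together with (8), this gives
$$\mathbb E\,\Gamma\le m_0+C\sum_bp_b\sqrt{k_b\log2k_b}+C .$$
Apart from the terms $\Xi$, which are independent across classes, $\Gamma$ is an affine function of the indicators $1_{b\in S}$, with coefficients $O(k_b)$. Hence $\operatorname{Var}\Gamma\le Cv$. By Chebyshev's inequality, with probability at least $1-\delta/4$,
$$\Gamma\le\Gamma_0:=\mathbb E\,\Gamma+C\sqrt{v/\delta}.$$

Suppose that this event holds and that the leaves are distinct. By (1), each signal with support $S$ then fails with probability at most $\delta/2$, provided that
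$$m\ge1+\Big(\sqrt{\Gamma_0}+\sqrt{2\log(2/\delta)}\Big)^2 .$$
Since $\Gamma_0\le C(1+v)/\sqrt\delta$, the right side is at most $\mathbb E\,\Gamma+C\sqrt{(1+v)/\delta}$. The hypothesis of the theorem therefore suffices, and the total probability of failure is at most $\delta$. ∎
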